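# How Often Does a One-Switch Agent Switch? Quadratic Bounds for Goal-Directed MDPs with One Non-Goal State

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with a one-switch utility function $w-D\gamma^w$ reverses its preference between two fixed alternatives at most once as its wealth level changes. We ask how often such an agent changes its action while executing an optimal policy for a goal-directed Markov decision problem with finite optimal values. For two-state problems with $n$ actions, each with one cost and one success probability, we show that the worst-case number of necessary changes is exactly $n(n-1)/2$ for every one-switch utility function. Among smooth utility functions with positive derivative and at most exponential growth, this upper bound holds iff absolute risk aversion is monotone. We then show that $n(2n-1)$ changes suffice for one-switch utility functions in all problems with one non-goal state, where costs can depend on outcomes. With two non-goal states, the number of changes can be unbounded even for a fixed problem with two actions per state.

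**Keywords:** Interchange Argument, Markov Decision Problem, One-Switch Utility Function, Planning, Risk Aversion

## 1. INTRODUCTION

An agent that fails repeatedly at a costly task becomes poorer and may therefore change its method. Agents with linear or exponential utility functions never need to do so. One-switch utility functions [2] are meant to be the smallest departure from this behavior. Liu and Koenig [7, 8] showed how to plan with them in goal-directed Markov decision problems (GDMDPs). Their backward-induction method [8] shows that finitely many wealth intervals describe an optimal policy, but their number depends on the costs, probabilities and initial wealth level. In their termite problem, a homeowner moves through three methods in turn and never returns to an earlier one. We ask how much of this simplicity is general: *can the number of action changes along an execution be bounded in terms of the number of actions alone?*

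We answer this question for GDMDPs with finite optimal values. For problems of the termite kind with $n$ actions, the worst case is exactly $\binom n2$ changes for every one-switch utility function (Theorems 2 and 5). In particular, it can be necessary to abandon an action and return to it many times. We also determine which smooth utility functions of at most exponential growth obey this bound. For one-switch utility functions, the worst case remains $\Theta(n^2)$ in all GDMDPs with one non-goal state (Theorem 9), and there is no bound with two non-goal states (Theorem 10). The upper bounds do not follow from the size of the policy: with only three actions, the optimal action can alternate arbitrarily often as a function of the wealth level (Corollary 6).

Index rules for search and bandit problems are known for linear and exponential utility functions [4, 5], where indices do not depend on wealth. The closest earlier work on changing priorities concerns scheduling with nonlinear costs. Szwarc, Posner and Liu [11] observed for quadratic costs that the better order of two adjacent jobs reverses at one critical time, and Bansal et al. [1] studied such order relations for power costs. Our Lemma 1 adapts their interchange argument, which goes back to Smith [10]. That literature orders a given set of jobs, whereas our agent also decides how often to use each action. We know of no earlier bound on its number of action changes that is independent of the numerical data.

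## 2. UTILITY FUNCTIONS

We call a utility function $U:\mathbb R\to\mathbb R$ *admissible* if it is twice continuously differentiable, $U'>0$, and $|U(w)|\le Ke^{K|w|}$ for some $K$ and all $w\le0$. Its absolute risk aversion is $R=-U''/U'$ [9].

As in [8], a *one-switch utility function* is $U(w)=w-D\gamma^w$ with $D>0$ and $0<\gamma<1$. It is admissible and has decreasing $R$. A change of the monetary unit changes $\gamma$ arbitrarily and multiplies $U$ by a positive constant, so we take $\gamma=1/e$ except in Section 7. An agent with wealth level $w$ and random future total cost $C$ then has expected utility $w-(\ell+\lambda M)$, where

$$\ell=E[C],\qquad M=E[e^C],\qquad \lambda=De^{-w}.$$

We call $\ell+\lambda M$ the *loss*. Every $\lambda>0$ corresponds to one wealth level, and paying $c$ multiplies $\lambda$ by $e^c$.

## 3. GOAL-DIRECTED MDPS

A GDMDP has finitely many states and actions. Every transition has a positive cost, which is subtracted from the wealth level, and execution stops in a goal state. The agent starts with wealth level $w_0$ and maximizes the expected utility of its final wealth level. We assume throughout that this maximum is finite.

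Suppose that there is one non-goal state, with actions $1,\dots,n$. Action $k$ *fails* with probability $p_k$, in which case it costs $c_k$ and leaves the state unchanged. With probability $q_k=1-p_k$ it reaches a goal state, at a cost that can depend on that state. We discard the useless actions with $p_k=1$ and call an action *sure* if $p_k=0$. Following [8], a *two-state GDMDP* is the special case with one goal state in which action $k$ costs $c_k$ whatever its outcome.

A deterministic policy and $w_0$ determine a *plan*, the sequence $a_0a_1a_2\dots$ of actions to execute until the first success. Actions after a sure action are irrelevant. Randomized policies are mixtures of plans and do no better. A *switch* is a step $t\ge1$ that is reached with positive probability and has $a_t\ne a_{t-1}$. For example, the policy that [8] reports for the termite problem yields the plan $1\,1\,1\,1\,2\,2\,3$, which has two switches.

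The difference between $U(w_0)$ and the expected utility of a plan is a sum of nonnegative terms, each depending on a finite prefix. It is thus lower semicontinuous on the compact set $\{1,\dots,n\}^{\mathbb N}$, and the optimal plans form a nonempty compact set. We call its lexicographically smallest element the *canonical plan*. If an optimal plan reaches a step with positive probability, then its remainder is optimal for the wealth level at that step.

## 4. TWO-STATE GDMDPS

We first show that one family of rankings governs all switches in a two-state GDMDP. Define

$$I_k(w)=\frac{U(w+c_k)-U(w)}{q_k}.$$

Write $a\prec_w b$ if $I_a(w)<I_b(w)$, or if these values are equal and $a<b$. This is a linear order for each $w$.

**LEMMA 1.** *Let $U$ be admissible.*

1. *Suppose that a plan with finite expected utility has $a,b$ in consecutive steps, reaches the first of them with probability $P$, and has wealth level $w$ after paying for both. Interchanging them adds $Pq_aq_b[I_a(w)-I_b(w)]$ to its expected utility. In particular, $a\prec_w b$ at every switch from $a$ to $b$ of the canonical plan.*
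2. *If $R$ is monotone, then the order of each pair of actions reverses at most once as $w$ varies.*

PROOF. Both orders fail twice with the same probability. Order $ab$ stops at wealth level $w+c_b$ with probability $q_a$, order $ba$ stops at $w+c_a$ with probability $q_b$, and all other successes in these two steps end at $w$. This gives the formula. Optimality implies $I_a(w)\le I_b(w)$ at a switch, and lexicographic minimality implies $a<b$ in case of equality.

For the second part, $I_b/I_a$ is constant if $c_a=c_b$. If $c_a<c_b$, then

$$\frac{q_bI_b(w)}{q_aI_a(w)}=1+\frac{\int_{c_a}^{c_b}\rho_x(w)\,dx}{\int_0^{c_a}\rho_x(w)\,dx},\qquad \rho_x(w)=\frac{U'(w+x)}{U'(w+c_a)}=e^{-\int_{c_a}^xR(w+y)\,dy}.$$

The two integrals are monotone in $w$ in opposite directions, so $I_b/I_a$ is monotone. □

Every switch thus moves the agent up in the current ranking, and only a reversal can move it down again. The following theorem turns this observation into a bound and shows that monotonicity is necessary.

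**THEOREM 2.** *The following are equivalent for admissible $U$.*

1. *$R$ is monotone.*
2. *For all $n$, every two-state GDMDP with $n$ actions has, for every initial wealth level with finite optimal value, an optimal plan with at most $\binom n2$ switches.*
3. *Statement 2 holds for $n=2$.*

PROOF. (1 ⇒ 2) Consider the first $N\ge1$ switches of the canonical plan. Let the $i$th switch lead from $b_{i-1}$ to $b_i$, and let $v_i$ be the wealth level after paying for that execution of $b_i$. Let $r_i$ be the number of actions $k$ with $k\prec_{v_i}b_i$. By Lemma 1, $r_1\ge1$ and $r_i\ge r_{i-1}+1-F_i$, where $F_i$ counts the pairs ordered differently at $v_{i-1}$ and $v_i$. Since no pair reverses twice,

$$N\le F+r_N,\tag{1}$$

where $F$ counts the pairs ordered differently at $v_1$ and $v_N$. The number of switches is therefore finite. Let $N$ now be this number, $z=b_N$ and $v=v_N$. The canonical plan is equivalent to $hz^\infty$, where $h$ is the part before the last switch.

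We claim that each pair $\{k,z\}$ with $k\prec_v z$ reverses below $v$. These $r_N$ pairs are then not counted by $F$, so Eq. (1) gives $N\le\binom n2$.

Suppose instead that $k\prec_w z$ for all $w\le v$, and consider the plans $\pi_j=hz^jkz^\infty$. Their expected utilities are finite and converge to that of $hz^\infty$. This is immediate if $z$ is sure. Otherwise, normalize $U(w_0)=0$. The series $\sum_ip_z^i|U(v-ic_z)|$ converges because the optimal value is finite. The plans $\pi_j$ and $hz^\infty$ differ only after $j$ failures of $z$. Since $c_k$ is at most an integer multiple of $c_z$, this event contributes at most a constant times the $j$th tail of the series to either plan.

By Lemma 1, the expected utility of $\pi_j$ is nonincreasing in $j$. Hence $\pi_0$ and $\pi_1$ are both optimal, and $I_k(v-c_k)=I_z(v-c_k)$. Then $k<z$, and $\pi_0$ precedes the canonical plan lexicographically, a contradiction.

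(2 ⇒ 3) is trivial.

(3 ⇒ 1) If $R$ is not monotone, there are $y_1>y_2>y_3$ and $r$ such that $R-r$ alternates strictly in sign at these points. For small $c>0$, uniformly on compact sets,

$$G(y):=\frac{U(y)-U(y-c)}{U'(y)}=c+\tfrac12R(y)c^2+o(c^2).$$

Put $w_0=y_1$ and $\theta=c+rc^2/2$. Fix $c$ so small that $\theta>0$ and that $G-\theta$ alternates strictly in sign at three points $w_0-(t+1)c$ with $t=t_1<t_2<t_3$.

Let action 1 have cost $c$ and failure probability $2\varepsilon$. Let action 2 have cost $c+\theta\varepsilon$ and failure probability $\varepsilon$. For small $\varepsilon$, the growth condition makes all values finite. At wealth level $y+c$, plans that begin with actions 1 and 2 have expected utilities

$$U(y)-2\varepsilon U'(y)G(y)+O(\varepsilon^2)\quad\text{and}\quad U(y)-\varepsilon U'(y)[G(y)+\theta]+O(\varepsilon^2),$$

respectively, uniformly over all continuations and all $y$ in a compact set. The sign of $G(y)-\theta$ therefore determines the optimal action. The wealth level at step $t\le t_3$ is $w_0-tc+O(\varepsilon)$. For small $\varepsilon$, every optimal plan thus alternates at steps $t_1,t_2,t_3$ and has at least two switches. □

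## 5. TIGHTNESS

We now attain the bound for every one-switch utility function. We first solve an ordering problem and then embed it in a GDMDP. Define the words $W_1=1$ and $W_m=W_{m-1}\,m\,(m-1)\cdots1$. For example, $W_4=1\,21\,321\,4321$. Given costs $c_k$ and numbers $\delta_k$, define for a finite word $\sigma$

$$x_j=c_{\sigma_1}+\dots+c_{\sigma_j},\qquad \Phi(\sigma)=\sum_jc_{\sigma_j}\left(e^{x_j}-\delta_{\sigma_j}x_j\right).$$

**LEMMA 3.** *For every $m$, there are $\delta_1,\dots,\delta_m\ge0$ and rationally independent $0<c_1<\dots<c_m$ such that $W_m$ is the unique minimizer of $\Phi$ among its rearrangements.*

PROOF. For $m=1$, take $c_1=1$ and $\delta_1=0$. For the induction step, let $X$ be the total cost of $W_{m-1}$. Put $c_m=c$ and $\delta_m=e^{c+X}$, where $c$ is large and outside the rational span of the earlier costs.

A rearrangement of $W_m$ has the form $\sigma'm\sigma''$. If $\sigma'$ has total cost $x$, then $m$ contributes $ce^c(e^x-e^Xx)$ plus a term that does not depend on the rearrangement. All other letters contribute $O(e^c)$. The function $e^x-e^Xx$ is uniquely minimized at $X$, and $x$ ranges over a finite set that does not depend on $c$. For large $c$, every minimizer thus has $x=X$. By rational independence, $\sigma'$ is a rearrangement of $W_{m-1}$ and $\sigma''$ is a permutation of $1,\dots,m-1$.

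The two parts can now be optimized separately, so $\sigma'=W_{m-1}$. The part $\sigma''$ contributes $e^{c+X}\sum_jc_{\sigma''_j}e^{y_j}+O(c)$, where the $y_j$ are its own partial costs. Replacing adjacent letters $ab$ by $ba$ changes this sum by a positive multiple of $\eta(c_b)-\eta(c_a)$, where $\eta(y)=(1-e^{-y})/y$ is strictly decreasing. For large $c$, the unique best order is therefore the one of decreasing costs. □

For the embedding, fix $X>0$, costs $c_1,\dots,c_m$ and numbers $\delta_k\ge0$. For small $\varepsilon>0$, choose the initial wealth level so that $\lambda_0=e^{-X-2/\varepsilon}$. Let $\mathcal G_\varepsilon$ be the two-state GDMDP in which action $k\le m$ has cost $c_k$ and success probability $q_k=\varepsilon c_k(1-\lambda_0\delta_k)$, and action $m+1$ is sure and has cost $2/\varepsilon$.

**LEMMA 4.** *Suppose that some word over $1,\dots,m$ has total cost $X$. For all small $\varepsilon$, every optimal plan of $\mathcal G_\varepsilon$ consists of such a word followed by action $m+1$.*

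PROOF. Consider a word $\sigma$ with total cost $x$, followed by $m+1$. Let $P_j$ be the probability that its first $j$ actions fail, and $P$ the probability that all actions of $\sigma$ fail. Using $c_k=q_k/\varepsilon+\lambda_0\delta_kc_k$ and $\sum_jP_{j-1}q_{\sigma_j}=1-P$, we obtain the loss

$$\frac1\varepsilon+P\left(\frac1\varepsilon+e^{x-X}\right)+\lambda_0\sum_jP_{j-1}\left(\delta_{\sigma_j}c_{\sigma_j}+q_{\sigma_j}e^{x_j}\right).\tag{2}$$

For small $\varepsilon\le1/4$ we have $0<q_k\le\varepsilon c_k\le1/2$. Hence $P\ge1-\varepsilon x$ and $P\ge e^{-2\varepsilon x}\ge e^{-x/2}$. The loss is thus at least $2/\varepsilon-x+e^{x/2-X}$, whereas the empty word gives at most $2/\varepsilon+1$. This bounds the optimal $x$ by a constant that depends only on $X$. A plan that never uses $m+1$ has infinite loss, since $M\ge P_je^{x_j}\ge e^{x_j/2}$ for all $j$.

For the finitely many remaining words, Eq. (2) equals

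$$2/\varepsilon+e^{x-X}-x+O(\varepsilon),\tag{3}$$

and $e^{x-X}-x$ is uniquely minimized at $x=X$. □

**THEOREM 5.** *For every one-switch utility function and every $n\ge2$, there are a two-state GDMDP with $n$ actions and an initial wealth level for which the only optimal plan is $W_{n-1}\,n$. This plan has exactly $\binom n2$ switches.*

PROOF. Take the numbers from Lemma 3 with $m=n-1$, and let $X$ be the total cost of $W_m$. By Lemma 4 and rational independence, only rearrangements of $W_m$ need to be compared. They have the same $P$ and $x$. Substitute

$$P_{j-1}=1-\varepsilon(x_j-c_{\sigma_j})+O(\varepsilon^2),\qquad q_k=\varepsilon c_k+O(\varepsilon^2)$$

in the last sum of Eq. (2). The sum becomes $\varepsilon\Phi(\sigma)+O(\varepsilon^2)$ plus a term that is the same for all rearrangements. Thus $W_m$ is the only optimal word for small $\varepsilon$. The plan has $\binom n2+1$ letters, and adjacent letters differ. □

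An optimal plan for a two-state GDMDP can therefore be written as at most $\binom n2+1$ pairs of an action and a repetition count, the last of which may be infinite. The embedding also shows that this implies neither a small policy nor an easy planning problem.

**COROLLARY 6.**

1. *For every one-switch utility function and every $J$, there is a two-state GDMDP with three actions in which the optimal action changes at least $J$ times as a function of the wealth level.*
2. *For $U(w)=w-e^{-w}$, it is NP-hard to decide whether the optimal expected utility of a two-state GDMDP reaches a given bound, where all data are rational and written in binary.*

PROOF. Take all $\delta_k=0$, so that $X$ affects only the initial wealth level.

For the first part, let $c_1=1$ and $c_2=\sqrt2$. For small $\varepsilon$, Lemma 4 shows that the optimal first action is 1 for $X=1,\dots,2J$ and is 2 for $X=\sqrt2,\dots,J\sqrt2$. Each of the latter values lies strictly between its own pair of consecutive integers.

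For the second part, it is NP-complete to decide whether $B$ is a nonnegative integer combination of given positive integers $b_1,\dots,b_m\le B$ [6]. Take $c_k=b_k/B$, $X=1$ and $w_0=1+2/\varepsilon$. The bound on $x$ in Lemma 4 is now absolute. So is the constant in Eq. (3), because $|P-1+\varepsilon x|\le\varepsilon^2x^2/2$ and the last sum in Eq. (2) is at most $\varepsilon xe^x$. The value $e^{x-1}-x$ is zero at $x=1$ and at least $1/(3B^2)$ at all other multiples of $1/B$. Let $\varepsilon=1/(KB^2)$ for a large integer constant $K$. The optimal expected utility is then at least $1-1/(6B^2)$ iff the combination exists. □

## 6. ONE NON-GOAL STATE

If the cost of an action depends on its outcome, then the index of Lemma 1 is no longer available. We replace it with rankings derived from the optimal plan itself.

Let $U$ be a one-switch utility function. For an action $k$ that is not sure, let $d_k$ be the expected cost of one execution, and let $f_k$ be the expectation of $e^{\text{cost}}$ times the indicator of success. Put $g_k=e^{c_k}$ and $\beta_k=p_kg_k$. Placing $k$ in front of a plan transforms its pair $(\ell,M)$ into

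$$T_k(\ell,M)=(d_k+p_k\ell,\;f_k+\beta_kM).$$

This lowers $\ell$ by $\varphi_k$ and raises $M$ by $\psi_k$, where

$$\varphi_k=q_k\ell-d_k,\qquad \psi_k=f_k+(\beta_k-1)M.$$

We write $\kappa_k=\varphi_k/\psi_k$ for the value of $\lambda$ at which these effects cancel.

At $\lambda=\mu$, the loss of beginning with $ab$ minus the loss of beginning with $ba$ does not depend on the common continuation. It equals

$$\Delta_{ab}(\mu)=q_bd_a-q_ad_b+\mu\left[(\beta_a-1)f_b-(\beta_b-1)f_a\right].$$

For $a\ne b$, write $a\to_\mu b$ if $\Delta_{ab}(\mu)<0$, or if $\Delta_{ab}(\mu)=0$ and $a<b$. Since $\Delta_{ab}$ is affine, the direction of each pair is constant below some threshold and constant above it. The relation $\to_\mu$ need not be transitive. However, transitivity holds if the three pairs are compared at suitably different values.

**LEMMA 7.** *Let $k,a,b$ be distinct actions whose values $\varphi$ and $\psi$ are all positive at some point $(\ell,M)$. For $\Lambda>0$, put $\mu_a=\Lambda\kappa_k/\kappa_b$ and $\mu_b=\Lambda\kappa_k/\kappa_a$. If $k\to_{\mu_a}a$ and $a\to_\Lambda b$, then $k\to_{\mu_b}b$.*

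PROOF. For any two of the actions, direct substitution gives

$$\Delta_{ij}(\mu)=q_i\varphi_j-q_j\varphi_i+\mu\left[(\beta_i-1)\psi_j-(\beta_j-1)\psi_i\right].$$

Put $\nu=\Lambda/(\kappa_a\kappa_b)$ and $h_j=q_j/\varphi_j+\nu(\beta_j-1)/\psi_j$. Then $\Delta_{ij}(\nu\kappa_i\kappa_j)=\varphi_i\varphi_j(h_i-h_j)$. All three comparisons thus agree with the lexicographic order of the pairs $(h_j,j)$. □

We choose the point $(\ell,M)$ on a curve traced by the canonical plan. Let $z_t=(\ell_t,M_t)$ be the pair of its remainder from step $t$, and let $\lambda_t$ be the value of $\lambda$ at that step. Let $N\le\infty$ be the first step at which $a_N$ is sure or $z_N=z_{N+1}$.

If $N$ is finite, then $a_0\dots a_{N-1}a_N^\infty$ is optimal. This is clear if $a_N$ is sure. Otherwise $z_N$ is a fixed point of the monotone map $T_{a_N}$, and the pair of $a_N^\infty$ is $\lim_jT_{a_N}^j(0,0)\le z_N$. It therefore suffices to count the *runs*, or maximal constant blocks, among the steps $t<N$.

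We interpolate $z_t$ linearly for real times up to $N$ and regard $\varphi_k,\psi_k,\kappa_k$ as functions of time.

**LEMMA 8.** *Suppose that $a_i=k$ with $i<N$. From time $i$ on, $\varphi_k$ and $\psi_k$ are positive, $\kappa_k$ is continuous and nondecreasing, and $\kappa_k(t)\le\lambda_t$ at all integer times $t$. Moreover, $\kappa_k(i)\ge\lambda_i/g_k$ and $\kappa_k(i+1)\ge\lambda_i$.*

PROOF. For $t<N$, the pair $z_t$ is optimal at $\lambda_t$ and $z_{t+1}$ is optimal at $\lambda_{t+1}>\lambda_t$. Hence

$$\lambda_t(M_t-M_{t+1})\le\ell_{t+1}-\ell_t\le\lambda_{t+1}(M_t-M_{t+1}).$$

Since $z_t\ne z_{t+1}$, both differences are positive. Their ratio $\theta_t=(\ell_{t+1}-\ell_t)/(M_t-M_{t+1})$ lies in $[\lambda_t,\lambda_{t+1}]$.

From $z_i=T_kz_{i+1}$ we obtain

$$\varphi_k(i+1)=\ell_{i+1}-\ell_i,\qquad \psi_k(i+1)=M_i-M_{i+1},$$

$$\varphi_k(i)=p_k\varphi_k(i+1),\qquad \psi_k(i)=\beta_k\psi_k(i+1).$$

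Thus $\kappa_k(i+1)=\theta_i$ and $\kappa_k(i)=\theta_i/g_k$, which gives the lower bounds. Also, $\varphi_k(i)>0$, and $\varphi_k$ increases with time.

Inserting $k$ before step $t$ cannot reduce the loss, so $\varphi_k(t)\le\lambda_t\psi_k(t)$. This gives the upper bound and the positivity of $\psi_k$ at integer times, and thus at all times. On $(t,t+1)$, the derivative of $\kappa_k$ has the sign of

$$q_k\theta_t\psi_k(t)-(1-\beta_k)\varphi_k(t)\;\ge\;q_k\left[\theta_t\psi_k(t)-\varphi_k(t)\right]\;\ge\;0,$$

where we used $\beta_k\ge p_k$ and $\theta_t\ge\lambda_t$. □

**THEOREM 9.** *For every one-switch utility function, every GDMDP with one non-goal state and $n$ actions has, for every initial wealth level with finite optimal value, an optimal plan with at most $n(2n-1)$ switches.*

PROOF. Fix an action $k$ that occurs before step $N$. An *excursion* is a pair of steps $i<i'<N$ with $i'>i+1$, $a_i=a_{i'}=k$ and no $k$ in between. We show that there are at most $2(n-1)$ excursions. Then each action has at most $2n-1$ runs before step $N$, which proves the theorem.

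For each other action $j$ that occurs before step $N$, choose $\tau_j\ge0$ such that the direction of $\{k,j\}$ is constant on $(0,\tau_j)$ and on $(\tau_j,\infty)$. Let $j$ *mark* the following excursions, if they exist:

- the excursion with $\lambda_i\le\tau_j<\lambda_{i'}$;
- the first excursion with $\tau_j<\lambda_i$ that contains $j$.

At most $2(n-1)$ excursions are marked. Suppose that some excursion $(i,i')$ is not.

Call $\mu$ *safe for $j$* if $\{k,j\}$ has the same direction at $\mu$ as at $\lambda_i$. Every action $j$ inside the excursion is of one of two kinds:

- *Early:* $\tau_j\ge\lambda_{i'}$. Then all $\mu<\lambda_{i'}$ are safe.
- *Late:* $j$ was executed at a step $t_j<i$ with $\tau_j<\lambda_{t_j}$. Then all $\mu\ge\lambda_{t_j}$ are safe, and $\lambda_{t_j}\le\lambda_i/g_j$.

In both cases,

$$\text{all }\mu\in[\lambda_i/g_j,\;\lambda_{i'})\text{ are safe for }j.\tag{4}$$

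By optimality and lexicographic minimality, a switch at step $t<N$ satisfies $a_{t-1}\to_{\lambda_{t-1}}a_t$. In particular, $k\to_{\lambda_i}a_{i+1}$. We show that this relation propagates through the excursion.

Let $a=a_{t-1}$ and $b=a_t$ be distinct, where $i+1<t<i'$, and suppose that $k\to_{\lambda_i}a$. Put $\Lambda=\lambda_{t-1}$, so that $a\to_\Lambda b$, and define $\mu_a,\mu_b$ as in Lemma 7. It suffices to find a time at which Lemma 7 applies, $\mu_a$ is safe for $a$ and $\mu_b$ is safe for $b$. Then $k\to_{\lambda_i}b$.

We first try time $t$. By Lemma 8,

$$\kappa_k\in[\lambda_i,\lambda_t],\qquad\kappa_a\in[\Lambda,\lambda_t],\qquad\kappa_b\in[\lambda_t/g_b,\lambda_t].$$

Hence $\lambda_i/g_a\le\mu_a\le\Lambda g_b<\lambda_{i'}$, and $\mu_a$ is safe by Eq. (4). Also, $\mu_b\le\lambda_t<\lambda_{i'}$. We are therefore done unless $b$ is late and $\mu_b(t)<\lambda_{t_b}$.

In that case, Lemma 8 applies to all three actions throughout $[t-1,t]$. Since $\kappa_a(t-1)\le\Lambda$, we have

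$$\mu_b(t-1)\ge\kappa_k(t-1)\ge\lambda_i>\lambda_{t_b}.$$

By continuity, there is a time in $(t-1,t)$ at which $\mu_b=\lambda_{t_b}$, which is safe for $b$. At this time, $\kappa_k\ge\lambda_i$, $\kappa_a\le\lambda_t$ and $\lambda_{t_b}\le\kappa_b\le\lambda_t$. Consequently,

$$\frac{\lambda_i}{g_a}\le\frac{\Lambda\kappa_k}{\kappa_b}=\mu_a=\frac{\lambda_{t_b}\kappa_a}{\kappa_b}\le\lambda_t<\lambda_{i'},$$

and $\mu_a$ is again safe by Eq. (4).

By induction, $k\to_{\lambda_i}a_{i'-1}$. The switch at step $i'$ gives the opposite direction at $\lambda_{i'-1}$, which is safe by Eq. (4). This contradiction shows that every excursion is marked. □

## 7. EXAMPLE

We now show that a second non-goal state removes every bound. The number of attempts planned in that state is an integer, and the resulting rounding effect oscillates with the wealth level. Chatterjee and Ibsen-Jensen [3] exhibited periodic optimal behavior for a different objective, finite-horizon reachability.

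**THEOREM 10.** *For every one-switch utility function, there is a GDMDP with two non-goal states, two actions per state and finite optimal values that has the following property. For every $J$, there is an initial wealth level at which every optimal policy, with positive probability, stays in the start state and changes its action in each of $J$ consecutive steps.*

PROOF. Choose the monetary unit so that $\gamma=1/4$. The loss is then $E[C]+\lambda E[4^C]$.

In state $s^1$, one action costs 2 and reaches the goal with probability $3/4$, staying in $s^1$ otherwise. The other action costs 3 and is sure. Using the first action $j$ times before the second gives

$$E[C]=\tfrac83+\tfrac134^{-j},\qquad E[4^C]=68\cdot4^j-4.$$

Using it forever gives infinite loss. The optimal loss in $s^1$ is thus

$$V(\lambda)=\tfrac83-4\lambda+H(\lambda),\qquad H(\lambda)=\min_{j\ge0}\left(\tfrac134^{-j}+68\cdot4^j\lambda\right).$$

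For integers $i\ge0$, put $\lambda^{(i)}=4^{-i}/204$. Then $H(\lambda^{(i)})=2^{-i}h_i/3$, where $h_i=2$ for even $i$ and $h_i=5/2$ for odd $i$.

In the start state $s^0$, both actions stay in $s^0$ with probability $1/5$ at cost 1. Otherwise, action $A$ moves to $s^1$ at cost 1. Action $B$ instead moves to $s^1$ at cost 2 or to the goal at cost $8/3$, with probability $2/5$ each. The optimal values are finite because $4\cdot\frac15<1$.

The terms for staying in $s^0$ cancel, so the loss of $A$ minus the loss of $B$ is $4/5$ times

$$1+V(4\lambda)-\tfrac12\left[2+V(16\lambda)\right]-\tfrac12\left[\tfrac83+4^{8/3}\lambda\right]=H(4\lambda)-\tfrac12H(16\lambda)+\left(16-\tfrac124^{8/3}\right)\lambda.$$

At $\lambda^{(i)}$ with $i\ge2$, the first two terms on the right sum to $(-1)^i2^{-i}/3$. The last term has absolute value less than $5\lambda^{(i)}<2^{-i}/3$. Thus only $B$ is optimal for even $i$, and only $A$ for odd $i$. Staying in $s^0$ turns $\lambda^{(i)}$ into $\lambda^{(i-1)}$, so the initial value $\lambda^{(J+2)}$ forces $J$ consecutive changes. □

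Liu and Koenig [8] proved that one stationary policy is optimal at all sufficiently low wealth levels. This example also shows that the corresponding statement fails at high wealth levels, even though the agent becomes risk-neutral there in the limit.

## 8. CONCLUSIONS

The one-switch property limits the behavior of a planning agent as long as there is only one non-goal state. The worst case is exactly $\binom n2$ switches for two-state GDMDPs, and it lies between $\binom n2$ and $n(2n-1)$ when costs can depend on outcomes. We have not determined the constant in the latter case. The costs in Theorem 5 also grow very rapidly with $n$, and we do not know whether the exact bound can be attained with numbers of polynomial length.
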